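# SHORT PROOFS OF THE BARRIER METHOD BOUND AND OF THE UNIVERSAL BARRIER THEOREM

Claude

*Autonomous unpublished manuscript*

The paper gives a short proof of the Nesterov–Nemirovsky iteration bound for the two-stage barrier method, applied to a convex quadratic objective on a bounded convex set with a self-concordant barrier. Beyond the classical analysis of one Newton step, the proof needs a single inequality, and it never uses the central path. A short proof is also given that the universal barrier of a line-free convex domain in $R^n$ has parameter $n$.

## Section 0. Introduction

The central result of Nesterov and Nemirovsky's report [NN. 1989] is its Theorem 3.1. Given a $\vartheta$-self-concordant barrier for a bounded convex set and any interior starting point, a two-stage path-following method minimizes a convex quadratic function to relative accuracy $\varepsilon$ in
$$O\Big(\vartheta^{1/2}\ln\frac{2\vartheta}{\varepsilon(1-\pi)}\Big)$$
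Newton steps. Here $1-\pi$ measures how far the starting point is from the boundary. The proof has since been streamlined, mostly for linear objectives, by Renegar [Re. 2001] and Nesterov [Ne. 2004]; see also [Bu. 2015], [Ch. 2026].

The streamlined proofs begin with the quadratic decrease of Newton's decrement, which keeps the decrement small along the iterations. To turn this into an iteration bound, they establish four more things:

(a) the bound $DF(x)[y-x]\le\vartheta$, which controls the error on the central path;

(b) a bound on the distance from a point with small decrement to the exact minimizer;

(c) a transfer of the error bound from the central path to nearby points;

(d) an outer ellipsoid for the feasible set, which controls the initialization.

We replace these by the inequality
$$2\,DF(x)[y-x]+\|y-x\|_x\le 9\vartheta ,$$
valid for every interior $x$ and every feasible $y$. Nesterov and Nemirovsky obtain (a) from a Riccati inequality for $\phi'$, where $\phi$ is the barrier restricted to a segment. Our observation is that $2\phi'+(\phi'')^{1/2}$ satisfies a Riccati inequality too, so the added norm costs no extra work. That norm absorbs the residual of the optimality condition at the iterate itself, so (b) and (c) are not needed. At the minimizer of $F$, the inequality is (d). Up to constants it could also be assembled from known estimates; the gain comes from proving it first and dispensing with them.

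Section 1 contains the classical facts on one Newton step, with proofs. Section 2 proves Theorem 3.1 of [NN. 1989] in full: for the same method, all admissible parameters, the same accuracy scale, and the same coefficient of $\ln(1/\varepsilon)$. These two sections use only calculus.

Section 3 is independent of them. It treats the companion Theorem 3.5 of [NN. 1989], which provides an $O(n)$-self-concordant barrier for every convex domain in $R^n$. We prove it in the sharp form $\vartheta=n$, due to Lee and Yue [LY. 2021]. The only result quoted there beyond basic convexity and integration is Prékopa's theorem.

Throughout, $G\subset R^n$, $n\ge1$, is a closed convex set with nonempty interior $Q$. Closedness is no restriction, since passing to the closure changes none of the quantities considered. We write $D^k\Phi(x)[h_1,\dots,h_k]$ for the $k$-th differential, and put
$$\|h\|_{x,\Phi}=(D^2\Phi(x)[h,h])^{1/2},\qquad \lambda^+=\frac{\lambda^2}{(1-\lambda)^2},\qquad \lambda_*=2-3^{1/2}.$$
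An asterisk on a norm denotes the dual norm. The letters T, P, L, C in references stand for Theorem, Proposition, Lemma, Corollary. Each section closes with its proofs.

## Section 1. One step of Newton's method

### 1.1. Self-concordance.

**Definition 1.1** [NN. 1989]. A convex $C^3$ function $\Phi:Q\to\mathbb R$ is *strongly self-concordant* if it tends to $+\infty$ along every sequence converging to a point of $\partial G$, and
$$|D^3\Phi(x)[h,h,h]|\le 2\|h\|_{x,\Phi}^3,\qquad x\in Q,\ h\in R^n. \tag{1.1}$$
Such a function is a *$\vartheta$-self-concordant barrier* for $G$, where $\vartheta\ge1$, if also
$$|D\Phi(x)[h]|\le\vartheta^{1/2}\|h\|_{x,\Phi},\qquad x\in Q,\ h\in R^n. \tag{1.2}$$

For the rest of this section, $G$ is bounded and $\Phi$ is strongly self-concordant. The first lemma is from [NN. 1989]. The second is a case of Banach's theorem [Ba. 1938], which we prove by the usual extremal argument.

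**Lemma 1.1.** If $x\in Q$ and $r=\|e\|_{x,\Phi}<1$, then $x+e\in Q$ and
$$\|e\|_{x+se,\Phi}\le\frac r{1-sr},\qquad 0\le s\le1. \tag{1.3}$$
In particular, $D^2\Phi(x)$ is positive definite.

**Lemma 1.2.** For a symmetric trilinear form $T$ on a Euclidean space, the maximum of $|T[a,b,c]|$ over unit vectors is attained with $a=b=c$. Hence (1.1) implies
$$|D^3\Phi(x)[a,b,c]|\le2\|a\|_{x,\Phi}\|b\|_{x,\Phi}\|c\|_{x,\Phi}. \tag{1.4}$$

### 1.2. Newton's decrement.

The *Newton iterate* of $x\in Q$ is $x^*(\Phi,x)=x+e$, where $D^2\Phi(x)[e,\cdot]=-D\Phi(x)$. *Newton's decrement* is
$$\lambda(\Phi,x)=\|D\Phi(x)\|^*_{x,\Phi}=\|e\|_{x,\Phi}.$$
The following estimate is also due to Nesterov and Nemirovsky.

**Proposition 1.1.** If $\lambda=\lambda(\Phi,x)<1$, then $x^*(\Phi,x)\in Q$ and $\lambda(\Phi,x^*(\Phi,x))\le\lambda^+$.

### 1.3. Proofs of the results.

**1.3.1. Lemma 1.1.** Let $\sigma=\sup\{s\in[0,1]\mid x+se\in Q\}$. On $[0,\sigma)$ the function $q(s)=\|e\|^2_{x+se,\Phi}$ satisfies $|q'|\le2q^{3/2}$. So $(q+\delta)^{-1/2}$ is 1-Lipschitz for each $\delta>0$, and letting $\delta\to0$ gives (1.3) on $[0,\sigma)$.

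Thus $\Phi(x+se)$ has a bounded second derivative on $[0,\sigma)$, and is itself bounded there. Hence $x+\sigma e\in Q$, and $\sigma=1$ because $Q$ is open. Finally, if $\|e\|_{x,\Phi}=0$, then $x+\mathbb Re\subset Q$, which forces $e=0$. ■

**1.3.2. Lemma 1.2.** Let $M$ be the maximum. Among the maximizing triples choose one with the largest $|a+b+c|$, and suppose $a\ne b$. Write $a+b=\tau m$ with $|m|=1$ and $0\le\tau<2$, taking $m=a$ if $\tau=0$.

Then $|T[m,m,c]|=M$. This is clear for $\tau=0$, and for $\tau>0$ it follows from
$$4M=\big|T[a+b,a+b,c]-T[a-b,a-b,c]\big|\le\tau^2|T[m,m,c]|+(4-\tau^2)M .$$
So $(m,m,c)$ and $(-m,-m,c)$ are both maximizing. But
$$\max_\pm|c\pm2m|^2=5+4|\langle m,c\rangle|>|c+\tau m|^2,$$
a contradiction. Hence $a=b$, and by symmetry $b=c$. ■

**1.3.3. Proposition 1.1.** By L.1.1, $x+e\in Q$. Write $\|\cdot\|_s=\|\cdot\|_{x+se,\Phi}$ and fix $h\neq0$. By (1.4) and (1.3),
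$$\frac d{ds}\ln\|h\|_s\ge-\|e\|_s\ge-\frac{\lambda}{1-s\lambda},$$
so $\|h\|_s/(1-s\lambda)$ is nondecreasing on $[0,1]$. The function $\gamma(s)=D\Phi(x+se)[h]$ therefore satisfies
$$|\gamma''(s)|\le2\|e\|_s^2\|h\|_s\le\frac{2\lambda^2\|h\|_1}{(1-s\lambda)(1-\lambda)}\le2\lambda^+\|h\|_1 .$$
The definition of $e$ says that $\gamma(0)+\gamma'(0)=0$. Taylor's formula gives $|\gamma(1)|\le\lambda^+\|h\|_1$. ■

## Section 2. The main inequality and the barrier method

In this section $G$ is bounded, $F$ is a $\vartheta$-self-concordant barrier for $G$, and $f$ is a convex quadratic (possibly linear) function. The problem is
$$f(x)\to\min\mid x\in G .$$
We abbreviate $\|\cdot\|_{x,F}$ to $\|\cdot\|_x$ and put $R=9\vartheta$.

The barrier is strictly convex by L.1.1 and tends to $+\infty$ at $\partial G$, so it has a unique minimizer $z$. As in [NN. 1989], the position of a point $w\in Q$ and the scale of accuracy are measured by
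$$\pi_z(w)=\inf\{t>0\mid z+t^{-1}(w-z)\in G\}\in[0,1),$$
$$V_F(f)=\max_{\|x-z\|_z\le1/2}f(x)-\min_{\|x-z\|_z\le1/2}f(x).$$

### 2.1. The main inequality.

**Lemma 2.1.** For all $x\in Q$ and $y\in G$,
$$2\,DF(x)[y-x]+\|y-x\|_x\le R. \tag{2.1}$$

We apply (2.1) at three points: an iterate, the minimizer $z$, and the starting point.

**Corollary 2.1.** Let $x,w\in Q$.

(i) If $t>0$ and $\lambda(tf+F,x)\le1/2$, then $f(x)-\min_Gf\le R/t$.

(ii) $\|y-z\|_z\le R$ for every $y\in G$, and $\|\ell\|_x^*\le R\|\ell\|_z^*$ for every linear form $\ell$.

(iii) $\|DF(w)\|_z^*\le R/(1-\pi_z(w))$.

### 2.2. Barrier method.

We consider the method of [NN. 1989, Sect. 3.3] for quadratic objectives. Its data are a point $w\in Q$ and numbers satisfying
$$0<\lambda_1^+\le\lambda_1'<\lambda_2<\lambda_3<\lambda_*,\qquad\lambda_1'<\lambda_1<\lambda_*,\qquad\lambda_3^+\le\lambda_3'<\lambda_3. \tag{2.2}$$
Put
$$\delta_j=\frac{\lambda_j-\lambda_j'}{\lambda_j+\vartheta^{1/2}},\qquad j=1,3 .$$
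Both stages run the recurrence
$$x_i=x^*(t_i\,g+F,\ x_{i-1}),\qquad i\ge0. \tag{2.3}$$

**2.2.1. The preliminary stage** uses
$$g(x)=-DF(w)[x-w],\qquad x_{-1}=w,\qquad t_i=\exp(-i\delta_1).$$
It ends at the first point $u$ of the sequence $x_{-1},x_0,\dots$ with $\lambda(F,u)\le\lambda_2$. If $Df(u)=0$, then $u$ is optimal and the method stops.

**2.2.2. The main stage** uses
$$g=f,\qquad x_{-1}=u,\qquad t_i=t_0\exp(i\delta_3),\qquad t_0=\frac{\lambda_3-\lambda(F,u)}{\|Df(u)\|_u^*}.$$

Newton iterates do not change when the function is multiplied by a positive constant. So each iteration is one Newton step for a convex combination of $F$ with $f$ or with an affine function.

### 2.3. Main result.

**Theorem 2.1** (Theorem 3.1 of [NN. 1989]). Let $G$ be bounded, $F$ a $\vartheta$-self-concordant barrier for $G$, $f$ a convex quadratic function, and $w\in Q$. Assume (2.2). Then all iterates belong to $Q$. For each $\varepsilon\in(0,1)$ the method reaches a point $x_\varepsilon$ with
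$$f(x_\varepsilon)-\min_Gf\le\varepsilon V_F(f),$$
and the total number of iterations this takes in the two stages satisfies
$$N(\varepsilon)\le4+\frac1{\delta_1}\ln\frac{R^2}{(\lambda_2-\lambda_1')(1-\pi_z(w))}+\frac1{\delta_3}\ln\frac{9R^3}{(\lambda_3-\lambda_2)\,\varepsilon}. \tag{2.4}$$
In particular,
$$N(\varepsilon)\le O\Big(\vartheta^{1/2}\ln\frac{2\vartheta}{\varepsilon(1-\pi_z(w))}\Big), \tag{2.5}$$
with a constant factor depending only on the five numbers in (2.2).

**Comments.** Condition (2.2) is (3.14) of [NN. 1989]. The additional restrictions (3.15) imposed there serve the estimates of distances to minimizers, and we do not need them.

The coefficient $1/\delta_3$ of $\ln(1/\varepsilon)$ is exactly the original one. For $\lambda_3=0.193$, $\lambda_3'=\lambda_3^+$ and large $\vartheta$, it is about $7.36\,\vartheta^{1/2}$.

We do not reproduce the intermediate Propositions 3.3 and 3.4 of [NN. 1989]. They have smaller powers of $\vartheta$ under the logarithms, and the second also allows certain non-quadratic objectives. Neither feature enters the statement of Theorem 3.1.

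### 2.4. Proofs of the results.

**2.4.1. Lemma 2.1.** Let $y\ne x$, and for $0\le s<1$ put
$$\phi(s)=F(x+s(y-x)),\qquad\psi=2\phi'+(\phi'')^{1/2}.$$
Here $\phi''>0$ by L.1.1, and $\psi(0)$ is the left side of (2.1). By (1.2) and $\vartheta\ge1$ we have $|\psi|\le3(\vartheta\phi'')^{1/2}$. Together with (1.1) this gives
$$\psi'=2\phi''+\frac{\phi'''}{2(\phi'')^{1/2}}\ \ge\ \phi''\ \ge\ \frac{\psi^2}R .$$
If $\psi(0)\le0$, there is nothing to prove. Otherwise $\psi$ stays positive and $1/\psi(0)\ge1/\psi(0)-1/\psi(s)\ge s/R$. Let $s\to1$. ■

**2.4.2. Corollary 2.1.**

(i) Let $y\in G$, $h=y-x$, $\Phi=tf+F$ and $a=(tD^2f[h,h])^{1/2}$. Then
$$|D\Phi(x)[h]|\le\tfrac12\|h\|_{x,\Phi}\le\tfrac12(\|h\|_x+a).$$
Since $f$ is quadratic, (2.1) yields
$$t(f(x)-f(y))=DF(x)[h]-D\Phi(x)[h]-\frac{a^2}2\le\frac R2+\frac{a-a^2}2\le R .$$

(ii) The first claim is (2.1) at $z$, where $DF(z)=0$. If $\|h\|_x<1$, then $x\pm h\in G$ by L.1.1, so
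$$2\|h\|_z\le\|x+h-z\|_z+\|x-h-z\|_z\le2R.$$
This gives the second claim.

(iii) Write $w=(1-\pi)z+\pi b$ with $\pi=\pi_z(w)$ and $b\in G$. If $\|h\|_z<1$, then $z+h\in G$, and so $w+(1-\pi)h\in G$ by convexity. Now (2.1) at $w$ gives $(1-\pi)DF(w)[h]\le R$. ■

**2.4.3. Theorem 2.1.**

$1^0$. *The decrement stays small.* This step is the standard one. Consider either stage, and let $(\lambda,\lambda',\delta)=(\lambda_j,\lambda_j',\delta_j)$, with $j=1$ for the preliminary stage and $j=3$ for the main one. The functions $\Phi_i=t_ig+F$ are strongly self-concordant, because $D^3g=0$ and $D^2g\ge0$. We claim that the iterates lie in $Q$ and
$$\lambda(\Phi_i,x_{i-1})\le\lambda,\qquad\lambda(\Phi_i,x_i)\le\lambda' . \tag{1}$$

The first inequality holds for $i=0$. At the preliminary stage $D\Phi_0(w)=0$, and at the main stage
$$\lambda(\Phi_0,u)\le t_0\|Df(u)\|_u^*+\lambda(F,u)=\lambda_3.$$
By P.1.1 and $\lambda^+\le\lambda'$, the first inequality implies $x_i\in Q$ and the second inequality.

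To pass to $i+1$, put $\varkappa=t_{i+1}/t_i=\exp(\pm\delta)$. At both stages
$$D\Phi_{i+1}=\varkappa D\Phi_i+(1-\varkappa)DF,\qquad D^2\Phi_{i+1}\ge D^2\Phi_i\ge D^2F .$$
Since $\varkappa\le e^\delta$ and $|1-\varkappa|\le e^\delta-1$, it follows that
$$\lambda(\Phi_{i+1},x_i)\le e^\delta\lambda'+(e^\delta-1)\vartheta^{1/2}=e^\delta(1-\delta)(\lambda+\vartheta^{1/2})-\vartheta^{1/2}\le\lambda .$$

$2^0$. *Preliminary stage.* Here $DF(x_i)=D\Phi_i(x_i)+t_iDF(w)$ and $D^2\Phi_i=D^2F$. By (1) and C.2.1.(ii),(iii),
$$\lambda(F,x_i)\le\lambda_1'+\frac{R^2\exp(-i\delta_1)}{1-\pi_z(w)} . \tag{2}$$

$3^0$. *Main stage.* Let $V=V_F(f)$. For $\|h\|_z=1$ we have
$$Df(z)[h]=f(z+\tfrac h2)-f(z-\tfrac h2)\le V,$$
$$D^2f[h,h]=4\big(f(z+\tfrac h2)+f(z-\tfrac h2)-2f(z)\big)\le8V .$$
Now $Df(u)=Df(z)+D^2f[u-z,\cdot]$ and $D^2f\ge0$. So C.2.1.(ii) and Cauchy's inequality give
$$\|Df(u)\|_u^*\le R\,\|Df(u)\|_z^*\le R(V+8VR)\le9R^2V.$$
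By (1) and $\lambda_3'<1/2$, C.2.1.(i) applies at every $x_i$, $i\ge0$:
$$f(x_i)-\min_Gf\le\frac R{t_i}\le\frac{9R^3\exp(-i\delta_3)}{\lambda_3-\lambda_2}\,V . \tag{3}$$

$4^0$. The right side of (2) is at most $\lambda_2$ once $i$ reaches the first logarithmic term of (2.4). The right side of (3) is at most $\varepsilon V$ once $i$ reaches the second. Rounding up and counting the step $i=0$ add at most two iterations per stage. This proves (2.4), and (2.5) follows from $1/\delta_j\le2\vartheta^{1/2}/(\lambda_j-\lambda_j')$. ■

## Section 3. Universal barrier

### 3.1. The result.

Now $G$ may be unbounded. For $x\in G$, let
$$G^*(x)=\{y\in R^n\mid y^T(v-x)\le1\ \ \forall v\in G\}$$
be its polar with respect to $x$, and let $|G^*(x)|$ be the Lebesgue measure of the polar.

**Theorem 3.1** (Theorem 3.5 of [NN. 1989], with the constant of [LY. 2021]). Every closed convex set $G\subset R^n$ with nonempty interior admits an $n$-self-concordant barrier. If $G$ contains no straight line, then
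$$F(x)=\ln|G^*(x)|$$
is such a barrier.

In particular, let $g:R^n\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with Legendre transform $g^*$. If its epigraph has nonempty interior and contains no line, then
$$(t,x)\mapsto\ln\int_{R^n}(t-w^Tx+g^*(w))^{-n-1}dw \tag{3.1}$$
is an $(n+1)$-self-concordant barrier for the epigraph.

**Comments.** Both [NN. 1989] and [LY. 2021] express the derivatives of $F$ through moments of the uniform distribution on $G^*(x)$. Lee and Yue then need two sharp, dimension-dependent moment inequalities, each proved by localization and a computation.

For a *cone*, Güler [Gü. 1996] identified $F$ with a logarithmic Laplace transform. Bubeck and Eldan [BE. 2019] used this to get the parameter $n$ for cones. Through the conic hull, they also obtained a different barrier with parameter $n+1$ for convex bodies.

Our proof follows the second route and shows that it needs no cone. The classical formula for the volume of a polar makes $F$ a logarithmic Laplace transform for every line-free $G$. Homogeneity of the support function then gives (1.2) by one application of Cauchy's inequality, as in the Cramér–Rao bound for a scale parameter.

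### 3.2. Log-concave densities.

We use *Prékopa's theorem* [Pr. 1973] in this form: if a random vector $Y$ has a log-concave density on $R^n$ and $h\ne0$, then $h^TY$ has a log-concave density on $\mathbb R$. It takes the place of the Brunn–Minkowski theorem in [NN. 1989] and [LY. 2021].

The next lemma is due to Bubeck and Eldan [BE. 2019]. The proof given below is a special case of the sign-change argument of Eitan [Ei. 2021].

**Lemma 3.1.** If a real random variable $Z$ has a log-concave density, then
$$|\mathbf E(Z-\mathbf EZ)^3|\le2(\operatorname{Var}Z)^{3/2}.$$

### 3.3. Proofs of the results.

**3.3.1. Lemma 3.1.** Log-concave densities decay exponentially, so all moments exist. By an affine change of $Z$, it suffices to prove $\mathbf EZ^3\le2$ when $\mathbf EZ=0$ and $\mathbf EZ^2=1$.

Let $a$ be the density of $Z$. Let $b(t)=e^{-t-1}$ for $t\ge-1$, and $b(t)=0$ otherwise. The first three moments of the density $b$ are $0,1,2$. Thus $d=a-b$ integrates to zero against every polynomial of degree at most two.

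Since $a(t)e^t$ is log-concave, the set $\{t>-1\mid d(t)>0\}$ is an interval. Let $\alpha\le\beta$ be its endpoints, with $\alpha=\beta=-1$ if it is empty. Also $d\ge0$ on $(-\infty,-1)$. Hence the function
$$k(t)=(t+1)(t-\alpha)\,d(t)$$
is nonnegative for $t<\beta$, is nonpositive for $t>\beta$, and has integral zero.

If $\beta=\infty$, then $d=0$ almost everywhere and $\mathbf EZ^3=2$. Otherwise
$$\mathbf EZ^3-2=\int(t-\beta)\,k(t)\,dt\le0 .\qquad ■$$

**3.3.2. Theorem 3.1.** In $1^0$–$4^0$, $G$ contains no line.

$1^0$. *An integral formula.* Let $p(y)=\sup_{v\in G}y^Tv$, and for $x\in G$ let $U_x(y)=p(y)-y^Tx$. This function is convex and positively homogeneous, with values in $[0,\infty]$, and $G^*(x)=\{U_x\le1\}$. Therefore
$$\int e^{y^Tx-p(y)}dy=\int_0^\infty e^{-\tau}\,|\{U_x\le\tau\}|\,d\tau=n!\,|G^*(x)| . \tag{1}$$

The convex set $G^*(x)$ contains $0$ and has nonempty interior. Otherwise it would lie in a hyperplane $h^\perp$, and $p$ would be infinite off $h^\perp$. Then $G=\{v\mid y^Tv\le p(y)\ \forall y\}$ would contain a line parallel to $h$.

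For $x\in Q$ we have $U_x(y)\ge c|y|$ with some $c>0$. So $F$ is finite on $Q$, and (1) may be differentiated there under the integral sign any number of times.

$2^0$. *Boundary behaviour.* If $x\in\partial G$, then $G^*(x)$ contains the ray spanned by an outer normal at $x$. Being convex with nonempty interior, it has infinite volume. By (1) and Fatou's lemma, $F\to\infty$ along every sequence in $Q$ converging to $x$.

$3^0$. *Inequality (1.1).* Fix $x\in Q$ and $h\ne0$. Let $Y$ have the log-concave density proportional to $e^{-U_x}$, and put $Z=h^TY$. By (1), $F(x+sh)-F(x)=\ln\mathbf Ee^{sZ}$ for small $s$. Hence
$$DF(x)[h]=\mathbf EZ,\qquad D^2F(x)[h,h]=\operatorname{Var}Z,\qquad D^3F(x)[h,h,h]=\mathbf E(Z-\mathbf EZ)^3 .$$
So $F$ is convex, and (1.1) follows from Prékopa's theorem and L.3.1.

$4^0$. *Inequality (1.2).* Put $U=U_x(Y)$. By homogeneity, the substitution $y\to y/s$ gives, for $s>0$,
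$$\mathbf Ee^{(1-s)U}=s^{-n},\qquad\mathbf E\big(Ze^{(1-s)U}\big)=s^{-n-1}\mathbf EZ .$$
Differentiating at $s=1$, we get $\mathbf EU=n$, $\mathbf EU^2=n(n+1)$ and $\mathbf E(ZU)=(n+1)\mathbf EZ$. Thus $\operatorname{Var}U=n$ and $\operatorname{Cov}(Z,U)=\mathbf EZ$. Cauchy's inequality gives
$$(\mathbf EZ)^2\le n\operatorname{Var}Z,$$
which is (1.2) with $\vartheta=n$.

$5^0$. *Sets containing lines.* Let $L$ be the largest subspace with $G+L=G$. If $L=R^n$, take $F=0$. Otherwise $G\cap L^\perp$ contains no line and has nonempty interior in $L^\perp$. Its barrier, composed with the orthogonal projection onto $L^\perp$, satisfies Definition 1.1 for $G$ with $\vartheta=n$.

$6^0$. *Epigraphs.* The support function of the epigraph of $g$ equals $\tau g^*(w)$ at $(-\tau,\tau w)$ for $\tau>0$. It is infinite where the first coordinate is positive. In the variables $(\tau,w)$, the integral in (1), taken in $R^{n+1}$, becomes
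$$\int_{R^n}\int_0^\infty\tau^ne^{-\tau(t-w^Tx+g^*(w))}\,d\tau\,dw=n!\int_{R^n}(t-w^Tx+g^*(w))^{-n-1}dw .$$
So (3.1) differs by a constant from the barrier constructed in $1^0$–$4^0$. ■
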